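# The exact cost of quantum state certification without shared randomness, and the value of noisy randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum state certification asks whether an unknown $d$-dimensional state $\rho$ equals a known state $\rho_0$ or satisfies $\|\rho-\rho_0\|_1>\varepsilon$. Liu and Acharya showed that fixed unentangled measurements need $\Theta(d^2/\varepsilon^2)$ copies, whereas $\Theta(d^{3/2}/\varepsilon^2)$ suffice with shared randomness. We strengthen their theorem in two ways.

First, we determine the copy complexity up to a factor $1+o(1)$. For error probabilities $\alpha,\beta$ and all $\varepsilon\le 1/50$, it is $(\sqrt2(z_\alpha+z_\beta)+o(1))\,d^2/\varepsilon^2$, where $z_\alpha,z_\beta$ are Gaussian quantiles.

Second, we let each measuring device see a noisy copy of an arbitrarily long random string, with correlation $\gamma$ between devices. The copy complexity is then $\Theta\big(d^2/(\varepsilon^2(1+\gamma\sqrt d))\big)$. Correlation $o(1/\sqrt d)$ does not even change the leading constant, while any constant correlation matches perfect shared randomness up to a constant factor.

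The lower bounds use a random reflection filtered through the Lüders channel of the scheme, together with a level-one inequality for matrix-valued functions.

## 1 Introduction

A certification procedure receives $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$ and a description of a state $\rho_0$. It must accept if $\rho=\rho_0$ and reject if $\|\rho-\rho_0\|_1>\varepsilon$. The case $\rho_0=\rho_{\rm mm}:=I/d$ is called *mixedness testing*. We consider non-adaptive schemes in which a separate device measures each copy. Their power depends on how well the devices are coordinated.

1. **Fixed measurements.** Every POVM is chosen in advance.
2. **Randomized measurements.** All devices read the same random string and choose their POVMs from it.
3. **Measurements with noisy randomness.** Each device reads its own noisy copy of the string. Corresponding bits at two devices have correlation $\gamma\in[0,1]$.

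The third model gives private randomness at $\gamma=0$ and the second model at $\gamma=1$. We ask exactly how many copies fixed measurements need, and how much correlation it takes to do better.

### 1.1 Prior works

With entangled measurements the copy complexity is $\Theta(d/\varepsilon^2)$ [OW15, BOW19]. With randomized unentangled measurements it is $\Theta(d^{3/2}/\varepsilon^2)$ [BCL20, CLO22], and adaptivity does not lower it [CHLL22].

The closest work is that of Liu and Acharya [LA24a]. They proved that fixed measurements need $\Omega(d^2/\varepsilon^2)$ copies for $\varepsilon<1/200$, matching an algorithm of Yu [Yu21]. Their approach has since been extended to measurements with few outcomes [LA24b], joint measurements on several copies [WC26], limited quantum communication [CDSW26], and Pauli measurements [ADLY26]. These results leave the leading constant undetermined, and they treat randomness that is either private or perfectly shared.

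### 1.2 New results

Let $n_{\rm fix}(d,\varepsilon,\alpha,\beta)$ be the copy complexity with fixed measurements, type I error $\alpha$ and type II error $\beta$. Let $n_\gamma(d,\varepsilon,\alpha,\beta)$ be its analogue with noisy randomness. Section 2.2 gives the definitions. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. As $d\to\infty$, uniformly over $0<\varepsilon\le 1/50$,*
$$n_{\rm fix}(d,\varepsilon,\alpha,\beta)=\big(\sqrt2\,(z_\alpha+z_\beta)+o(1)\big)\frac{d^2}{\varepsilon^2}.$$
*The same formula holds for $n_\gamma$ whenever $\gamma=o(d^{-1/2})$. The upper bound uses one POVM on all copies, and this POVM depends only on $d$.*

For the success probability $2/3$ used in [LA24a], the answer is $(1.218\ldots+o(1))\,d^2/\varepsilon^2$. The next theorem shows that $d^{-1/2}$ is the correct threshold and gives the rate beyond it.

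**Theorem 2.** *For all $d$ above an absolute constant, $0<\varepsilon\le1/50$ and $\gamma\in[0,1]$,*
$$n_\gamma(d,\varepsilon,\tfrac13,\tfrac13)=\Theta\!\left(\frac{d^2}{\varepsilon^2(1+\gamma\sqrt d)}\right).$$

| Randomness | Previously known | This work |
|---|---|---|
| None | $\Theta(d^2/\varepsilon^2)$ | $(\sqrt2(z_\alpha+z_\beta)+o(1))\,d^2/\varepsilon^2$ |
| $0<\gamma=o(d^{-1/2})$ | $\Omega(d^{3/2}/\varepsilon^2)$, $O(d^2/\varepsilon^2)$ | $(\sqrt2(z_\alpha+z_\beta)+o(1))\,d^2/\varepsilon^2$ |
| $d^{-1/2}\le\gamma<1$ | $\Omega(d^{3/2}/\varepsilon^2)$, $O(d^2/\varepsilon^2)$ | $\Theta(d^{3/2}/(\gamma\varepsilon^2))$ |

We also show that every asymptotically optimal fixed scheme is close to a 2-design on average (Corollary 6). For closeness testing, the exact constant is twice as large (Corollary 13).

### 1.3 Our techniques

**A hard instance that loses no constant.** The instance of [LA24a] adds random signs along the half of the directions to which the scheme is least sensitive. It is not sharp, because it discards the other half and because its eigenvalues have unequal magnitudes. A random reflection $U$, as in [OW15, BCL20], has neither defect. However, it ignores the scheme, so it cannot give more than $d^{3/2}/\varepsilon^2$.

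We perturb along $TU$, where the superoperator $T$ damps the sensitive directions and amplifies the others. The spectrum of $TU$ is hard to describe, but we do not need it. The reflection itself certifies the trace norm:
$$\|TU\|_1\ge\langle U,TU\rangle\approx \operatorname{Tr}T/d .$$
This bound is linear in $T$, so choosing $T$ reduces to a scalar inequality.

**The limit of the likelihood ratio.** A chi-square bound alone does not give the error probabilities exactly. We combine a sharp second moment bound with a central limit theorem that holds for arbitrary POVMs. Together they force the likelihood ratio to be asymptotically log-normal. This way of identifying a likelihood ratio comes from small subgraph conditioning [Jan95].

**Noisy randomness.** We expand a device's Lüders channel in the Fourier basis of its random string. Noise damps level $k$ by $\gamma^k$. We prove that level one carries too little weight to matter, so level two determines the rate. The matching algorithm measures superpositions of a fixed vector and a random vector. Its signal is linear in the random bits, so noise essentially only rescales it.

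### 1.4 Related works

**Sharp constants in classical testing.** Gaussian limits for minimax risks are classical [IS03]. Sharp constants for uniformity testing appear in [GP22, Kip23]. There the sampling model is given, whereas here we must also optimize over all measurements. Choosing the hard instance after the channels are fixed goes back to [ACT20].

**Imperfect randomness.** Noisy shared randomness was studied in communication complexity in [BGI14, CGMS17]. We take from [CGMS17] the idea that linear sketches survive noise. A different restriction, to a few perfectly shared bits, is studied for classical testing in [ACHST20, CN26]. Our level-one inequality is a matrix analogue of a scalar one [Tal96]. See [BRW08] for Fourier analysis of matrix-valued functions.

**Outline.** Section 2 sets up the problem. Section 3 states the lower bounds and Section 4 proves them. Sections 5 and 6 give the algorithms. Three technical lemmas are proved in Appendix A.

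## 2 Preliminaries

### 2.1 Notation

Let $\mathbb H_0$ be the real space of traceless Hermitian $d\times d$ matrices. It has dimension $N=d^2-1$ and inner product $\langle A,B\rangle=\operatorname{Tr}AB$. We write $|\cdot|$ for Euclidean norms, including the Hilbert–Schmidt norm of a $d\times d$ matrix.

For operators on a Euclidean space we use $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. The identity on $\mathbb H_0$ is $\mathrm{Id}$, and $u\otimes u$ denotes the map $v\mapsto\langle u,v\rangle u$. We often use that $-Q\preceq P\preceq Q$ implies $\|P\|_{\rm HS}\le\|Q\|_{\rm HS}$, which follows from $\operatorname{Tr}[(Q-P)(Q+P)]\ge0$.

All limits are as $d\to\infty$, and $\Rightarrow$ denotes convergence in distribution. If a limit holds for every choice of points from a sequence of sets, then it holds uniformly on those sets. We use this to average over events of probability $1-o(1)$.

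### 2.2 Problem setup

A *$\gamma$-noisy scheme* specifies a length $\ell$, which may be arbitrarily large, and finite POVMs $\mathcal M_i(y)$ for $i\le n$ and $y\in\{\pm1\}^\ell$. A uniform string $R\in\{\pm1\}^\ell$ is drawn. Device $i$ receives a seed $Y_i$, obtained by flipping each bit of $R$ with probability $(1-\sqrt\gamma)/2$. All flips are independent. The device applies $\mathcal M_i(Y_i)$ to its copy and gets an outcome $x_i$. The tester sees all pairs $(Y_i,x_i)$. A scheme is *fixed* if no POVM depends on its seed.

A tester has *errors $(\alpha,\beta)$* if it rejects $\rho_0$ with probability at most $\alpha$, and accepts each $\rho$ with $\|\rho-\rho_0\|_1>\varepsilon$ with probability at most $\beta$. The numbers $n_\gamma$ and $n_{\rm fix}$ are the least $n$ for which every $\rho_0$ admits a scheme of the given type and such a tester. In particular, $n_\gamma\le n_{\rm fix}$.

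### 2.3 Scores and the Lüders channel

For a POVM $\{M_x\}$ with zero elements removed, put
$$p(x)=\operatorname{Tr}M_x/d,\qquad s(x)=M_x/p(x)-I\in\mathbb H_0,\qquad F=\mathbb E_{p}[s\otimes s].$$
In the state $\rho_{\rm mm}+\Delta$, outcome $x$ has probability $p(x)(1+\langle s(x),\Delta\rangle)$. We call $F$ the *Fisher operator*. For a rank-one POVM it is $d$ times the Lüders channel of [LA24a], restricted to $\mathbb H_0$. For all $A\in\mathbb H_0$,
$$\mathbb E_p s=0,\quad |s|^2\le N,\quad |\langle s,A\rangle|\le d\|A\|_{\rm op},\quad 0\preceq F\preceq d\,\mathrm{Id},\quad \operatorname{Tr}F\le N. \tag{1}$$
The second bound follows from $\operatorname{Tr}M_x^2\le(\operatorname{Tr}M_x)^2$ and implies the last. The fourth follows from $(\operatorname{Tr}M_xA)^2\le \operatorname{Tr}M_x\cdot\operatorname{Tr}M_xA^2$.

### 2.4 A central limit theorem

Both halves of Theorem 1 use the following variant of the limit theorem for degenerate U-statistics [Hal84]. It is proved in Appendix A.1.

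**Lemma 3.** *For each $d$, let $\xi_1,\dots,\xi_n$ be independent random vectors in a Euclidean space, with $|\xi_i|^2\le b$. Put $m_i=\mathbb E\xi_i$, $\Gamma_i=\mathbb E[\xi_i\otimes\xi_i]$, $m=\sum_im_i$ and $\Gamma=\sum_i\Gamma_i$. Suppose that*
$$b\to0,\qquad \|\Gamma\|_{\rm op}\to0,\qquad \sum_i\big(\|\Gamma_i\|_{\rm HS}^2+|m_i|^2\big)\to0,$$
*and that $\frac12\|\Gamma\|_{\rm HS}^2\to v<\infty$ and $\frac12|m|^2\to\theta\in[0,\infty]$. Let $W=\sum_{i<j}\langle\xi_i,\xi_j\rangle$. If $\theta<\infty$, then $W\Rightarrow\mathcal N(\theta,v)$. If $\theta=\infty$, then $W\to\infty$ in probability.*

## 3 Lower bound framework

Throughout Sections 3 and 4, $\rho_0=\rho_{\rm mm}$ and $0<\varepsilon\le1/50$.

### 3.1 The efficiency of a scheme

Let $F_i(y)$ be the Fisher operator of $\mathcal M_i(y)$, and write $Y=(Y_1,\dots,Y_n)$. Define
$$K(Y)=\frac1n\sum_iF_i(Y_i),\qquad \bar K=\mathbb EK(Y),\qquad T=\tfrac12(3\,\mathrm{Id}-\bar K)_+,$$
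where $(\cdot)_+$ is the positive part. Put $B(Y)=TK(Y)T$ and $\bar B=T\bar KT$. Then
$$0\preceq T\preceq\tfrac32\mathrm{Id},\qquad \operatorname{Tr}T\ge N,\qquad 0\preceq\bar B\preceq\mathrm{Id}. \tag{2}$$
The trace bound holds because $\operatorname{Tr}\bar K\le N$. For the last bound, an eigenvalue $k\ge0$ of $\bar K$ gives the eigenvalue $f(k)=k(3-k)_+^2/4$ of $\bar B$. The function $f$ has its unique maximum at $f(1)=1$.

We call $\varphi_d=\|\bar B\|_{\rm HS}/d$ the *efficiency* of the scheme. By (2), $\varphi_d\le1$.

**Theorem 4.** *Consider $\gamma$-noisy schemes along a sequence $d\to\infty$, with $\gamma=o(d^{-1/2})$, $n\varepsilon^2/d^2\to t\in(0,\infty)$ and $\varphi_d\to\varphi$. If they test mixedness with fixed errors $(\alpha,\beta)\in(0,1)^2$, then*
$$t\varphi\ge\sqrt2\,(z_\alpha+z_\beta).$$

**Theorem 5.** *There is an absolute $c_0>0$ such that, for all large $d$ and all $\gamma$, mixedness testing with a $\gamma$-noisy scheme and errors $(\frac13,\frac13)$ needs $n>c_0d^2/(\varepsilon^2(1+\gamma\sqrt d))$.*

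Theorem 5 is the lower bound in Theorem 2. For Theorem 1, suppose that $td^2/\varepsilon^2$ copies suffice along some sequence, where $0<t<\sqrt2(z_\alpha+z_\beta)$. Add unused copies so that $n=\lceil td^2/\varepsilon^2\rceil$, and pass to a subsequence on which $\varphi_d$ converges. This contradicts Theorem 4.

Theorem 4 also constrains the optimal schemes. For comparison, a 2-design POVM has Fisher operator $\frac d{d+1}\mathrm{Id}$.

**Corollary 6.** *If fixed schemes attain the copy complexity of Theorem 1 for mixedness testing, then $\|\bar K-\mathrm{Id}\|_1=o(d^2)$.*

*Proof.* Theorem 4 forces $\varphi_d\to1$. For each $\delta>0$ we have $\sup_{|k-1|\ge\delta}f(k)<1$, so all but $o(d^2)$ eigenvalues of $\bar K$ lie within $\delta$ of $1$. Hence $\operatorname{Tr}(\mathrm{Id}-\bar K)_+=o(d^2)$. Since $\operatorname{Tr}\bar K\le N$, the quantity $\operatorname{Tr}(\bar K-\mathrm{Id})_+$ is no larger. ∎

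### 3.2 Le Cam's method with unequal weights

Take a prior on states that are more than $\varepsilon$ from $\rho_{\rm mm}$, independent of the seeds. Given $Y$, let $L$ be the likelihood ratio of the outcomes under this prior against $\rho_{\rm mm}$. Let $\mathbb E_0$ denote expectation over the outcomes under $\rho_{\rm mm}$, given $Y$. For every $\kappa>0$, a tester with errors $(\alpha,\beta)$ satisfies
$$\kappa\alpha+\beta\ \ge\ \mathbb E_Y\mathbb E_0\min(L,\kappa). \tag{3}$$
Indeed, if $\psi\in[0,1]$ is its rejection probability given the data, then $\kappa\psi+L(1-\psi)\ge\min(L,\kappa)$.

## 4 Proof of Theorems 4 and 5

### 4.1 Hard instance construction

Let $V$ be a Haar unitary and let $\zeta\in\{\pm1\}^d$ be uniform and independent of $V$. Define a random reflection and its traceless part by
$$J=V\operatorname{diag}(\zeta)V^\dagger,\qquad U=J-(\operatorname{Tr}J)I/d.$$
Then $|U|^2\le d$. Let $U'$ be an independent copy of $U$. The next lemma is proved in Appendix A.2.

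**Lemma 7.** *Let $A\in\mathbb H_0$ and let $Q$ be a self-adjoint operator on $\mathbb H_0$.*

- **(a)** *$\mathbb E[U\otimes U]=\mathrm{Id}/(d+1)$ and $\mathbb Ee^{\langle A,U\rangle}\le e^{12|A|^2/d}$.*
- **(b)** *$\langle U,QU\rangle$ has mean $\operatorname{Tr}Q/(d+1)$ and variance at most $100\|Q\|_{\rm op}^2$.*
- **(c)** *The matrix $QU$ satisfies $\|QU\|_{\rm op}\le30\|Q\|_{\rm op}$ with probability at least $1-2e^{-d/4}$.*
- **(d)** *If $\|Q\|_{\rm op}\le d/34$, then $\mathbb Ee^{\langle U,QU'\rangle}\le\exp(576\|Q\|_{\rm HS}^2/d^2)$.*
- **(e)** *If $\bar Q$ is self-adjoint, $\|\bar Q\|_{\rm op}=O(1)$ and $\|Q-\bar Q\|_{\rm HS}=o(d)$, then*
$$\mathbb Ee^{\langle U,QU'\rangle}\le\exp\big(\|\bar Q\|_{\rm HS}^2/(2d^2)\big)+o(1).$$

**Definition 8.** Let $a=(1+d^{-1/2})\varepsilon/d$ and $\Delta=aTU$. Let $\mathcal G$ be the event that $\|\Delta\|_{\rm op}\le1/d$ and $\|\Delta\|_1>\varepsilon$. The prior is the law of $\rho_{\rm mm}+\Delta$ conditioned on $\mathcal G$.

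This prior is supported on valid states more than $\varepsilon$ from $\rho_{\rm mm}$. It depends on the scheme through $\bar K$, but not on the realized seeds.

**Lemma 9.** *$\Pr[\mathcal G]=1-O(1/d)$, uniformly over all schemes.*

*Proof.* By (2) and Lemma 7(c), $\|\Delta\|_{\rm op}\le45a$ except with probability $2e^{-d/4}$. For $d\ge81$ we have $45a\le1/d$.

Since $\|J\|_{\rm op}=1$ and $\Delta$ is traceless,
$$\|\Delta\|_1\ge\operatorname{Tr}(J\Delta)=a\langle U,TU\rangle.$$
By (2) and Lemma 7(b), $\langle U,TU\rangle$ has mean at least $d-1$ and variance $O(1)$. As $\varepsilon/a=d-\sqrt d+O(1)$, Chebyshev's inequality completes the proof. ∎

### 4.2 Relating the second moment to the Lüders channel

Fix the seeds, and let $s_i$ be the score of the $i$th outcome. Then $L=\mathbb E[\prod_i(1+\langle s_i,\Delta\rangle)\mid\mathcal G]$, where the expectation is over $\Delta$. Put $\lambda=na^2$. The usual second moment computation [IS03, LA24a] gives
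$$\mathbb E_0L^2=\mathbb E\Big[\prod_i\big(1+\langle\Delta,F_i(Y_i)\Delta'\rangle\big)\,\Big|\,\mathcal G,\mathcal G'\Big]\le\frac{\mathbb E_{U,U'}\exp\langle U,\lambda B(Y)U'\rangle}{\Pr[\mathcal G]^2}. \tag{4}$$
Here $(\Delta',\mathcal G')$ is an independent copy of $(\Delta,\mathcal G)$. Each factor is the expectation of a product of two likelihood ratios, hence nonnegative, so $1+x\le e^x$ applies factor by factor.

To control $B(Y)$ we use a level-one inequality, proved in Appendix A.3.

**Lemma 10.** *Let $G(y)$, $y\in\{\pm1\}^\ell$, be operators on $\mathbb H_0$ with $0\preceq G(y)\preceq3d\,\mathrm{Id}$ and $\operatorname{Tr}G(y)\le3d^2$. If $\mathbb EG(y)\preceq\mathrm{Id}$ for uniform $y$, then*
$$\sum_{k=1}^\ell\big\|\mathbb E[y_kG(y)]\big\|_{\rm HS}^2=O(d^{7/3}\log d).$$

Parseval's identity alone gives $O(d^3)$. What we need is $O(d^{5/2})$.

**Lemma 11.** *For every $\gamma$-noisy scheme,*
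$$\mathbb E\|B(Y)-\bar B\|_{\rm HS}^2=O\big(\gamma d^{5/2}+\gamma^2d^3+d^3/n\big).$$

*Proof.* Let $G_i(y)=TF_i(y)T$ and $G(y)=\frac1n\sum_iG_i(y)$. By (1) and (2), $G$ satisfies the hypotheses of Lemma 10. Also, $\|G_i(y)\|_{\rm HS}^2$ and $\|G(y)\|_{\rm HS}^2$ are at most $9d^3$.

Expand $G_i(y)=\sum_{S\subseteq[\ell]}\hat G_i(S)\chi_S(y)$, where $\chi_S(y)=\prod_{k\in S}y_k$. For $i\ne j$ we have $\mathbb E[\chi_S(Y_i)\chi_{S'}(Y_j)]=\gamma^{|S|}\mathbf 1\{S=S'\}$. Therefore
$$\mathbb E\|B(Y)-\bar B\|_{\rm HS}^2=\sum_{S\ne\emptyset}\gamma^{|S|}\|\hat G(S)\|_{\rm HS}^2+\frac1{n^2}\sum_i\sum_{S\ne\emptyset}(1-\gamma^{|S|})\|\hat G_i(S)\|_{\rm HS}^2.$$
In the first sum, singletons contribute $O(\gamma d^{5/2})$ by Lemma 10. Larger sets contribute at most $9\gamma^2d^3$ by Parseval's identity. The second term is at most $9d^3/n$. ∎

### 4.3 The tradeoff

*Proof of Theorem 5.* Suppose $n\le c_0d^2/(\varepsilon^2(1+\gamma\sqrt d))$. By (2) and Lemma 11,
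$$\mathbb E\|B(Y)\|_{\rm HS}^2=O\big(d^2(1+\gamma\sqrt d)^2+d^3/n\big).$$
Since $\lambda\le2n\varepsilon^2/d^2$, it follows that $\mathbb E\|\lambda B(Y)\|_{\rm HS}^2/d^2=O(c_0^2+c_0)$. For small $c_0$, we thus have $\|\lambda B(Y)\|_{\rm HS}\le d/300$ with probability at least $0.9$.

For such seeds and large $d$, (4) and Lemmas 7(d) and 9 give $\mathbb E_0L^2\le1.04$. Hence
$$\mathbb E_0\min(L,1)=1-\tfrac12\mathbb E_0|L-1|\ge0.9.$$
Now (3) with $\kappa=1$ gives $\alpha+\beta\ge0.81>2/3$. ∎

### 4.4 The exact constant

*Proof of Theorem 4.* Put $\mu=t\varphi/\sqrt2$. We have $\lambda\to t$, $a=O(1/d)$ and $n=\Omega(d^2)$. By Lemma 11 and Markov's inequality, on a set of seeds of probability $1-o(1)$,
$$\|B-\bar B\|_{\rm HS}=o(d). \tag{5}$$
Fix any sequence of such seeds, and drop them from the notation.

**Step 1: the second moment.** Apply Lemma 7(e) with $Q=\lambda B$ and $\bar Q=\lambda\bar B$. With (4) and Lemma 9, this gives
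$$\mathbb E_0L^2\le e^{\mu^2}+o(1). \tag{6}$$

**Step 2: a statistic under the null.** Let $\xi_i=aTs_i/\sqrt d$ and $W=\sum_{i<j}\langle\xi_i,\xi_j\rangle$. By (1), $|\xi_i|^2=O(a^2d)\to0$. Under $\rho_{\rm mm}$ the $\xi_i$ are centered, with second moments $\Gamma_i=a^2TF_iT/d$ and sum $\Gamma=\lambda B/d$. Put $\bar\Gamma=\lambda\bar B/d$. Then
$$\sum_i\|\Gamma_i\|_{\rm HS}^2=O(na^4d)\to0,\qquad\|\bar\Gamma\|_{\rm op}=O(1/d),\qquad\|\Gamma-\bar\Gamma\|_{\rm HS}\to0.$$
Hence $\|\Gamma\|_{\rm op}\to0$ and $\frac12\|\Gamma\|_{\rm HS}^2\to\mu^2$. Lemma 3 gives $W\Rightarrow\mathcal N(0,\mu^2)$.

**Step 3: the same statistic under the prior.** For $U$ in $\mathcal G$, the $i$th outcome has density $1+\langle s_i,\Delta\rangle\in[0,2]$ with respect to the null.

The mean of $\xi_i$ is now $m_i=\sqrt d\,\Gamma_iU$, so $m=\sqrt d\,\Gamma U$. For unconditioned $U$, Lemma 7(a) gives
$$\mathbb E\sum_i|m_i|^2\le\sum_i\|\Gamma_i\|_{\rm HS}^2\to0,\qquad\mathbb E\big|m-\sqrt d\,\bar\Gamma U\big|^2\le\|\Gamma-\bar\Gamma\|_{\rm HS}^2\to0.$$
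Lemma 7(b) with $Q=d\bar\Gamma^2$ shows that $d|\bar\Gamma U|^2\to2\mu^2$ in probability. Thus, on a subset of $\mathcal G$ of probability $1-o(1)$, we have $\sum_i|m_i|^2\to0$ and $\frac12|m|^2\to\mu^2$.

The second moment of $\xi_i$ is now at most $2\Gamma_i$. The sum of the second moments is $\Gamma+D$, where we set
$$D=\sum_i\mathbb E_0\big[\langle s_i,\Delta\rangle\,\xi_i\otimes\xi_i\big],\qquad D_*=\sum_i\mathbb E_0\big[|\langle s_i,\Delta\rangle|\,\xi_i\otimes\xi_i\big].$$
These satisfy $-D_*\preceq D\preceq D_*\preceq\Gamma$. By (2) and (5), $\langle\Delta,K\Delta\rangle\le a^2d\|B\|_{\rm op}=o(1)$. Cauchy–Schwarz then gives
$$\operatorname{Tr}D_*\le O(a^2d)\,n\sqrt{\langle\Delta,K\Delta\rangle}=o(d).$$
Consequently,
$$\|D\|_{\rm HS}^2\le\|D_*\|_{\rm HS}^2\le\operatorname{Tr}(\Gamma D_*)\le\|\bar\Gamma\|_{\rm op}\operatorname{Tr}D_*+\|\Gamma-\bar\Gamma\|_{\rm HS}\|\Gamma\|_{\rm HS}\to0.$$
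All hypotheses of Lemma 3 hold on the subset above. Averaging over $U$ gives $W\Rightarrow\mathcal N(\mu^2,\mu^2)$ under the prior.

**Step 4: identifying $L$.** Let $Z\sim\mathcal N(0,\mu^2)$ and $h(w)=e^{w-\mu^2/2}$. Then $h$ is the density of $\mathcal N(\mu^2,\mu^2)$ with respect to $\mathcal N(0,\mu^2)$, and $\mathbb Eh(Z)^2=e^{\mu^2}$. For $M>0$, the function $h_M=\min(h,M)$ is bounded and continuous. Steps 2 and 3 give
$$\mathbb E_0h_M(W)^2\to\mathbb Eh_M(Z)^2,\qquad\mathbb E_0[L\,h_M(W)]\to\mathbb E[h(Z)h_M(Z)].$$
Together with (6), these yield
$$\limsup\mathbb E_0\big(L-h_M(W)\big)^2\le\mathbb E\big(h(Z)-h_M(Z)\big)^2.$$
The right side tends to $0$ as $M\to\infty$. Since $x\mapsto\min(x,\kappa)$ is 1-Lipschitz, we conclude that
$$\mathbb E_0\min(L,\kappa)\to\mathbb E\min(h(Z),\kappa).$$
For $\kappa=h(\mu z_\alpha)$, this limit equals $\kappa\alpha+\Phi(z_\alpha-\mu)$. Averaging over the seeds and applying (3) gives $\beta\ge\Phi(z_\alpha-\mu)$, that is, $\mu\ge z_\alpha+z_\beta$. ∎

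## 5 Upper bound for fixed measurements

We use the standard unbiased single-copy estimator [GKKT20, HKP20] and sum its pairwise inner products. Wadhwa and Chen [WC26, Section 4.1] analyze a statistic of this kind up to constants. Here we compute its limit law for every reference state.

### 5.1 Preliminaries

By Carathéodory's theorem, every dimension has a finite weighted 3-design. This is a set of unit vectors $\psi_x$ with probabilities $\pi_x$ such that $\sum_x\pi_x(\psi_x\psi_x^\dagger)^{\otimes3}$ equals its Haar average. The operators $d\pi_x\psi_x\psi_x^\dagger$ form a POVM. On outcome $x$, set $\hat\rho=(d+1)\psi_x\psi_x^\dagger-I$, so that $|\hat\rho|\le d+1$.

For Haar-random $\psi$ and $A\in\mathbb H_0$, the standard moment formulas read
$$\mathbb E\big[(\psi^\dagger\rho\psi)(\psi^\dagger A\psi)\big]=\frac{\operatorname{Tr}\rho A}{d(d+1)},\qquad\mathbb E\big[(\psi^\dagger\rho\psi)(\psi^\dagger A\psi)^2\big]=\frac{|A|^2+2\operatorname{Tr}\rho A^2}{d(d+1)(d+2)}.$$
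Thus $\mathbb E\hat\rho=\rho$, and the covariance $C_\rho$ of $\hat\rho$ satisfies
$$\langle A,C_\rho A\rangle=\frac{d+1}{d+2}\big(|A|^2+2\operatorname{Tr}\rho A^2\big)-(\operatorname{Tr}\rho A)^2.$$
The quadratic form $A\mapsto\operatorname{Tr}\rho A^2$ has eigenvalues in $[0,1]$. Its trace is at most $d$, because the squares of an orthonormal basis of Hermitian matrices sum to $dI$. The form $(\operatorname{Tr}\rho A)^2$ has rank and norm at most one. Hence, uniformly in $\rho$,
$$\|C_\rho\|_{\rm op}\le3,\qquad\|C_\rho-\mathrm{Id}\|_{\rm HS}=O(\sqrt d). \tag{7}$$

### 5.2 Algorithm

**Algorithm 1** (threshold $z$).

1. Apply the 3-design POVM to every copy, obtaining $\hat\rho_1,\dots,\hat\rho_n$.
2. Compute $W=\frac1{nd}\sum_{i<j}\langle\hat\rho_i-\rho_0,\hat\rho_j-\rho_0\rangle$.
3. Reject if and only if $W>z/\sqrt2$.

**Theorem 12.** *Fix $\alpha,\beta$ as in Theorem 1, $t>\sqrt2(z_\alpha+z_\beta)$, and $z\in(z_\alpha,\,t/\sqrt2-z_\beta)$. For all sufficiently large $d$, all $\rho_0$ and all $\varepsilon\in(0,2)$, Algorithm 1 with $n=\lceil td^2/\varepsilon^2\rceil$ has errors $(\alpha,\beta)$.*

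*Proof.* Take any sequence of triples $(\varepsilon,\rho_0,\rho)$ and put $\Delta=\rho-\rho_0$, so $|\Delta|^2\le2$. Apply Lemma 3 to $\xi_i=(\hat\rho_i-\rho_0)/\sqrt{nd}$. Here
$$b=O(d/n),\quad\Gamma=\frac{C_\rho+\Delta\otimes\Delta}d,\quad\Gamma_i=\frac\Gamma n,\quad\sum_i|m_i|^2=\frac{|\Delta|^2}d,\quad\frac{|m|^2}2=\frac{n|\Delta|^2}{2d}.$$
Pass to a subsequence on which the last quantity converges to some $\theta\in[0,\infty]$. By (7), the lemma applies with $v=1/2$.

If $\rho=\rho_0$, then $\theta=0$ and the rejection probability tends to $\Phi(-z)<\alpha$. If $\|\Delta\|_1>\varepsilon$, then $|\Delta|^2\ge\varepsilon^2/d$, so $\theta\ge t/2$. The limiting acceptance probability is then at most $\Phi(z-t/\sqrt2)<\beta$. Since the sequence was arbitrary, both bounds hold uniformly for large $d$. ∎

This completes the proof of Theorem 1. The same arguments settle closeness testing, where both states are unknown and all copies are measured separately.

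**Corollary 13.** *Under the assumptions of Theorem 1, closeness testing with fixed measurements has copy complexity $(2\sqrt2(z_\alpha+z_\beta)+o(1))\,d^2/\varepsilon^2$ per state.*

*Proof.* For the upper bound, use $\xi_i=(\hat\rho_i-\hat\rho_{0,i})/\sqrt{nd}$. The means are unchanged and $v=2$, so the required $t$ doubles.

For the lower bound, compare the pair $(\rho_{\rm mm},\rho_{\rm mm})$ with pairs $(\rho_{\rm mm}+\Delta,\rho_{\rm mm}-\Delta)$ having $\|\Delta\|_1>\varepsilon/2$. This is the experiment of Section 4 with $2n$ copies, accuracy $\varepsilon/2$, and half of the scores negated. That section uses only the properties (1) of the scores, and negation preserves them. Hence $2n(\varepsilon/2)^2\ge(\sqrt2(z_\alpha+z_\beta)-o(1))d^2$. ∎

## 6 Upper bound with noisy randomness

### 6.1 Preliminaries

Choose an orthonormal basis $e_1,\dots,e_d$ with $e_j^\dagger\rho_0e_j=1/d$ for all $j$. The Fourier transform of an eigenbasis of $\rho_0$ has this property. In this basis, read $2d^2$ seed bits as a matrix $y$ with entries $(\pm1\pm i)/\sqrt{2d}$. Its columns $y_j$ are unit vectors.

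There is an absolute constant $\Lambda$ such that $\Pr[\|y\|_{\rm op}>\Lambda]\le10^{-6}$ for uniform bits [Ver18, Theorem 4.4.5]. Call $y$ *good* if $\|y\|_{\rm op}\le\Lambda$, and *bad* otherwise. With $c=1/(1+\Lambda^2)$, define
$$M_{j,\pm}(y)=\frac c4\,\mathbf 1_{\rm good}(y)\,(e_j\pm y_j)(e_j\pm y_j)^\dagger.$$
For good $y$ these sum to $\frac c2(I+yy^\dagger)\preceq I$. One further outcome $\perp$ completes the POVM. Encode the outcome as $X\in\mathbb R^d$: outcome $(j,\pm)$ is $\pm$ the $j$th standard basis vector, and $\perp$ is $0$.

We use the following bound for uniform signs $\zeta_k$ and Euclidean vectors $w_k$, obtained by expanding the left side:
$$\mathbb E\Big|\sum_k\zeta_kw_k\Big|^4\le3\Big(\sum_k|w_k|^2\Big)^2. \tag{8}$$

### 6.2 Algorithm

**Algorithm 2.** Let $k=\lceil A_0d^{3/2}/(\gamma\varepsilon^2)\rceil$, where $A_0$ is a large absolute constant. Run 40 rounds on disjoint copies and disjoint blocks of seed bits. Reject if any round rejects. In each round:

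1. Each of $k$ devices applies the POVM above with its own seed $Y_i$, obtaining $X_i$.
2. Compute $Z_i=X_i-\mathbb E_{\rho_0}[X_i\mid Y_i]$ and $\widehat W=\frac1{k(k-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle$.
3. Reject if $\widehat W>\tau:=c^2\gamma\varepsilon^2/(64d^2)$.

**Theorem 14.** *For all $\rho_0$ and all $\gamma,\varepsilon\in(0,1]$, Algorithm 2 has errors $(\frac13,\frac13)$ and uses $O(d^{3/2}/(\gamma\varepsilon^2))$ copies.*

*Proof.* Consider one round. Put $\Delta=\rho-\rho_0$ and $\omega=\rho+\rho_0$, and write $y$ for the seed of one device. Given $R$, the $Z_i$ are i.i.d. with mean
$$u=c\,\mathbb E[\mathbf 1_{\rm good}(y)\,g(y)\mid R],\qquad g(y)=\big(\operatorname{Re}\,e_j^\dagger\Delta y_j\big)_{j\le d}.$$

**Variance.** The matrix $X\otimes X$ is diagonal. Given $y$, the outcomes $(j,\pm)$ have total probability at most $\frac12(e_j^\dagger\rho e_j+y_j^\dagger\rho y_j)$. Using $(x-x')^2\le2x^2+2x'^2$ and Jensen's inequality, we get
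$$\mathbb E[Z_i\otimes Z_i\mid R]\preceq\operatorname{diag}(q),\qquad q_j=e_j^\dagger\omega e_j+\mathbb E[y_j^\dagger\omega y_j\mid R].$$
By the choice of basis, $\sum_j(e_j^\dagger\omega e_j)^2\le4/d+|\Delta|^2$. By (8), the spectral decomposition of $\omega$ and convexity, $\mathbb E(y_j^\dagger\omega y_j)^2\le12/d^2$. Hence
$$\mathbb E|q|^2\le32/d+2|\Delta|^2. \tag{9}$$
Let $C\preceq\operatorname{diag}(q)$ be the conditional covariance of $Z_i$. Then $\mathbb E[\widehat W\mid R]=|u|^2$ and
$$\operatorname{Var}(\widehat W\mid R)=\frac{4\langle u,Cu\rangle}k+\frac{2\|C\|_{\rm HS}^2}{k(k-1)}\le\frac{4|u|^2|q|}k+\frac{4|q|^2}{k^2}. \tag{10}$$

**The case $\rho=\rho_0$.** Here $u=0$. By (9) and (10), $\Pr[\widehat W>\tau]\le128/(dk^2\tau^2)=O(A_0^{-2})$. This is at most $1/120$ for large $A_0$, so all 40 rounds accept with probability at least $2/3$.

**The case $\|\Delta\|_1>\varepsilon$.** Put $\sigma^2=\mathbb E|g(y)|^2=|\Delta|^2/(2d)$. Since $g$ is linear in the bits,
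$$u/c=\sqrt\gamma\,g(R)-\mathbb E[\mathbf 1_{\rm bad}(y)g(y)\mid R].$$
By (8) and the Paley–Zygmund inequality, $|g(R)|\ge\sigma/2$ with probability at least $3/16$.

The function $\mathbf 1_{\rm bad}\,g$ is odd, so it has mean zero. Conditioning on $R$ multiplies Fourier level $j$ by $\gamma^{j/2}$. With Cauchy–Schwarz and (8), this gives
$$\mathbb E\big|\mathbb E[\mathbf 1_{\rm bad}\,g\mid R]\big|^2\le\gamma\,\mathbb E|\mathbf 1_{\rm bad}\,g|^2\le\gamma\sigma^2\sqrt{3\cdot10^{-6}}.$$
So this term exceeds $\sqrt\gamma\,\sigma/4$ in norm with probability at most $1/16$.

Since $1/d\le|\Delta|^2/\varepsilon^2$, (9) gives $\mathbb E|q|^2\le34|\Delta|^2/\varepsilon^2$. Thus $|q|>24|\Delta|/\varepsilon$ with probability at most $1/16$. Combining the three events, with probability at least $1/16$ over $R$,
$$|u|^2\ge\frac{c^2\gamma|\Delta|^2}{32d}\ge2\tau,\qquad r:=\frac{|q|}{k|u|^2}\le\frac{768}{c^2A_0}.$$
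For such $R$, (10) gives $\Pr[\widehat W\le|u|^2/2\mid R]\le16(r+r^2)\le1/2$ when $A_0$ is large. Each round therefore rejects with probability at least $1/32$. The rounds are independent, and $(31/32)^{40}<1/3$. ∎

Use Theorem 12 when $\gamma\le d^{-1/2}$ and Theorem 14 otherwise. Together with Theorem 5, this proves Theorem 2.

## A Missing proofs

### A.1 Proof of Lemma 3

Let $W^\circ$ be the same statistic formed from the vectors $\xi_i-m_i$. Then
$$W=W^\circ+\sum_i\langle\xi_i-m_i,\,m-m_i\rangle+\tfrac12\Big(|m|^2-\sum_i|m_i|^2\Big).$$
The middle sum is centered, with variance at most $2\|\Gamma\|_{\rm op}(|m|^2+\sum_i|m_i|^2)=o(1+|m|^2)$. Centering multiplies $b$ by at most $4$ and decreases each $\Gamma_i$. It changes $\Gamma$ by at most $\sum_i|m_i|^2=o(1)$ in Hilbert–Schmidt norm. So it suffices to treat the case where all $m_i=0$.

Now $W=\sum_jD_j$, where $D_j=\langle\xi_j,\sum_{i<j}\xi_i\rangle$ are martingale differences. The martingale central limit theorem [HH80, Corollary 3.1] gives $W\Rightarrow\mathcal N(0,v)$ under two conditions:

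- $\mathcal V:=\sum_j\mathbb E[D_j^2\mid\xi_1,\dots,\xi_{j-1}]$ tends to the constant $v$ in probability;
- $\sum_j\mathbb ED_j^4\to0$.

Put $P_k=\sum_{j>k}\Gamma_j\preceq\Gamma$. Then
$$\mathcal V=\sum_i\langle\xi_i,P_i\xi_i\rangle+2\sum_{i<k}\langle\xi_i,P_k\xi_k\rangle,\qquad\mathbb E\mathcal V=\tfrac12\Big(\|\Gamma\|_{\rm HS}^2-\sum_i\|\Gamma_i\|_{\rm HS}^2\Big)\to v.$$
The first sum has independent terms, so its variance is at most
$$\sum_i\mathbb E\langle\xi_i,\Gamma\xi_i\rangle^2\le b\|\Gamma\|_{\rm op}\|\Gamma\|_{\rm HS}^2\to0.$$
The second has centered, uncorrelated terms. Since $P_k\Gamma P_k\preceq\|\Gamma\|_{\rm op}^2\Gamma$, its variance is
$$4\sum_{i<k}\operatorname{Tr}(P_k\Gamma_iP_k\Gamma_k)\le4\|\Gamma\|_{\rm op}^2\|\Gamma\|_{\rm HS}^2\to0.$$
This proves the first condition.

Given $\xi_j$, the variable $D_j$ is a sum of independent centered terms bounded by $b$, with total variance at most $\langle\xi_j,\Gamma\xi_j\rangle$. Hence
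$$\sum_j\mathbb ED_j^4\le3\sum_j\mathbb E\langle\xi_j,\Gamma\xi_j\rangle^2+b^2\|\Gamma\|_{\rm HS}^2\to0.\qquad∎$$

### A.2 Proof of Lemma 7

Haar measure on the unitary group, with the Hilbert–Schmidt metric, satisfies a logarithmic Sobolev inequality with constant $6/d$ [MM13, Appendix]. By Herbst's argument, every $\Lambda$-Lipschitz real function $g$ satisfies
$$\mathbb Ee^{g(V)-\mathbb Eg(V)}\le e^{3\Lambda^2/d},\qquad\operatorname{Var}g(V)\le6\Lambda^2/d. \tag{11}$$
For fixed $\zeta$, the map $V\mapsto U$ is 2-Lipschitz, and $|U|^2=d-(\sum_j\zeta_j)^2/d$.

**(a)** Given $\zeta$, the law of $U$ is invariant under unitary conjugation, which acts irreducibly on $\mathbb H_0$. So $\mathbb E[U\mid\zeta]=0$ and $\mathbb E[U\otimes U\mid\zeta]=|U|^2\,\mathrm{Id}/N$. The first claim follows from $\mathbb E|U|^2=d-1$. The second follows from (11) with $\Lambda=2|A|$.

**(b)** The mean follows from (a). Given $\zeta$, the function $\langle U,QU\rangle$ is $4\sqrt d\,\|Q\|_{\rm op}$-Lipschitz in $V$, so its conditional variance is at most $96\|Q\|_{\rm op}^2$. Its conditional mean $|U|^2\operatorname{Tr}Q/N$ has variance at most $2\|Q\|_{\rm op}^2$.

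**(c)** For a unit vector $v\in\mathbb C^d$, we have $v^\dagger(QU)v=\langle A_v,U\rangle$, where $A_v=Q(vv^\dagger-I/d)$ and $|A_v|\le\|Q\|_{\rm op}$. By (a) and the Chernoff bound,
$$\Pr\big[|v^\dagger(QU)v|>15\|Q\|_{\rm op}\big]\le2e^{-225d/48}.$$
The unit sphere of $\mathbb C^d$ has a $\frac14$-net with at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound completes the proof, since $225/48-2\ln9>1/4$.

**(d)** Let $g$ be a standard Gaussian vector in $\mathbb H_0$, and let $q_k$ be the eigenvalues of $Q$. Applying (a) twice,
$$\mathbb Ee^{\langle U,QU'\rangle}\le\mathbb Ee^{12|QU'|^2/d}=\mathbb Ee^{\sqrt{24/d}\,\langle Qg,U'\rangle}\le\mathbb Ee^{288|Qg|^2/d^2}=\prod_k\Big(1-\frac{576q_k^2}{d^2}\Big)^{-1/2}.$$
Each $576q_k^2/d^2$ is at most $1/2$, and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$.

**(e)** Put $\nu=\|\bar Q\|_{\rm HS}^2/d^2=O(1)$ and $A=\bar QU'$. With $v_j$ the columns of $V$, we have
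$$\langle U,A\rangle=\sum_j\zeta_j\,v_j^\dagger Av_j.$$
Let $w=\big(\sum_j(v_j^\dagger Av_j)^2\big)^{1/2}$. Averaging over $\zeta$ alone gives $\mathbb E_\zeta e^{\langle U,A\rangle}\le e^{w^2/2}$.

We claim that $w^2-\nu\to0$ in probability. Given $U'$, part (a) gives $\mathbb E_Vw^2=|A|^2/(d+1)$. By (b) applied to $\bar Q^2$, this differs from $\nu$ by a quantity tending to $0$ in probability. Moreover, $w$ is the norm of the diagonal of $V^\dagger AV$, so it is $2\|A\|_{\rm op}$-Lipschitz in $V$. By (c), $\|A\|_{\rm op}=O(1)$ with probability $1-o(1)$. On that event, (11) gives $\operatorname{Var}_Vw=O(1/d)$. This proves the claim.

By (a), we also have
$$\mathbb E\langle U,(Q-\bar Q)U'\rangle^2=\|Q-\bar Q\|_{\rm HS}^2/(d+1)^2\to0.$$
Fix $\delta>0$. Let $\mathcal E$ be the event that $w^2\le\nu+\delta$ and $\langle U,(Q-\bar Q)U'\rangle\le\delta$. Then $\Pr[\mathcal E]\to1$. Since $w$ does not depend on $\zeta$,
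$$\mathbb E\big[e^{\langle U,QU'\rangle}\mathbf 1_{\mathcal E}\big]\le e^\delta\,\mathbb E\big[e^{\langle U,A\rangle}\mathbf 1\{w^2\le\nu+\delta\}\big]\le e^{(\nu+3\delta)/2}.$$
Finally, $\|Q\|_{\rm op}=o(d)$ and $\|Q\|_{\rm HS}=O(d)$, so (d) gives $\mathbb Ee^{2\langle U,QU'\rangle}=O(1)$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $o(1)$. Letting $\delta\to0$ completes the proof. ∎

### A.3 Proof of Lemma 10

We use the matrix Khintchine inequality, which follows by integrating the tail bound of [Tro12, Theorem 4.1]. For symmetric $N\times N$ matrices $H_k$ and uniform signs $y_k$,
$$\mathbb E\Big\|\sum_ky_kH_k\Big\|_{\rm op}^2=O(\log 2N)\,\Big\|\sum_kH_k^2\Big\|_{\rm op}. \tag{12}$$

Let $A_k=\mathbb E[y_kG(y)]$, $X=\sum_ky_kA_k$ and $S=\sum_kA_k^2$. The quantity to bound is
$$w=\operatorname{Tr}S=\mathbb E\operatorname{Tr}(GX).$$
The operator $\mathbb EG^2$ is the sum of the squares of all Fourier coefficients of $G$. Therefore
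$$S\preceq\mathbb EG^2\preceq3d\,\mathbb EG\preceq3d\,\mathrm{Id},$$
and (12) gives $\mathbb E\|X\|_{\rm op}^2=O(d\log d)$.

For $\tau>0$, let $\Pi$ project onto the eigenspaces of $S$ with eigenvalue above $\tau$, and let $\Pi'=\mathrm{Id}-\Pi$. Then $\operatorname{Tr}\Pi\le w/\tau$. Split
$$X=\Pi'X\Pi'+\Pi X+\Pi'X\Pi.$$

For the first piece, $\sum_k(\Pi'A_k\Pi')^2\preceq\Pi'S\Pi'\preceq\tau\,\mathrm{Id}$. By (12) and the trace bound on $G$,
$$\mathbb E\operatorname{Tr}(G\,\Pi'X\Pi')\le3d^2\,\mathbb E\|\Pi'X\Pi'\|_{\rm op}=O\big(d^2\sqrt{\tau\log d}\big).$$

For each of the other two pieces, the trace against $G$ is at most
$$\|\Pi G^{1/2}\|_{\rm HS}\,\|X\|_{\rm op}\,\|G^{1/2}\|_{\rm HS}.$$
Here $\mathbb E\|\Pi G^{1/2}\|_{\rm HS}^2=\operatorname{Tr}(\Pi\,\mathbb EG)\le w/\tau$ and $\|G^{1/2}\|_{\rm HS}^2\le3d^2$. By Cauchy–Schwarz,
$$w\le O\big(d^2\sqrt{\tau\log d}\big)+O\Big(\sqrt{w\,d^3\log d/\tau}\Big).$$
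Hence $w=O\big(d^2\sqrt{\tau\log d}+d^3\log d/\tau\big)$. Taking $\tau=d^{2/3}$ gives $w=O(d^{7/3}\log d)$. ∎
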